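# Online MDPs with Transition Prototypes: The Price of an Unknown Structural Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a layered Markov Decision Process (MDP) whose kernel in each layer is one of finitely many known prototypes. Sun, Qi, and Shen (2024) give a regret bound that is linear in a structural constant $\gamma$, which depends on the unknown true prototype. We determine how far this dependence can be reduced by bounds that have no polynomial factor in the number of states, actions or prototypes. When each state-action pair has two possible successors, the optimal power law is $\gamma^{\sqrt2-1}\sqrt T$, up to logarithms. More generally, with $d+1$ successors and a regular function $f$, regret $\tilde O(f(\gamma)\sqrt T)$ is attainable if and only if $f(f(x))f(x)^{d+1}\ge x^d$, again up to logarithms. If $\gamma$ is revealed to the learner, the optimal exponent drops to $d/(d+2)$, which is $1/3$ for two successors.

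## 1 Introduction

A decision-maker who does not know the dynamics of an MDP often has a list of candidate models. Sun, Qi, and Shen (2024) call these *prototypes*. They assume that a prototype which is close to the truth at one state-action pair is close to it throughout the layer, up to a factor $\gamma$. For $L$ layers and $T$ episodes, they state the regret bound

$$L^2\gamma\sqrt{4T|\mathcal S||\mathcal A|\ln(3LT/\delta)}.\tag{1}$$

A leading term of order $\sqrt{|\mathcal S||\mathcal A|T}$ is available without any prototypes (Azar, Osband, and Munos 2017). To measure what prototypes contribute, we ask for bounds in which $\gamma$ *replaces* the size of the MDP. How slowly can such a bound grow with $\gamma$?

The question has an unusual feature. The constant $\gamma$ compares each prototype with the *true* one, so the learner does not know it. One list can contain candidates with very different values of $\gamma$, and (1) covers all of them at once. An improvement should do the same.

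The answer depends on the dimension $d$ of the candidate next-state distributions, which is at most the number of possible successors minus one. Let $\alpha_d$ be the positive root of $\alpha^2+(d+1)\alpha=d$, and let $\theta_d=d/(d+2)$.

| Exponent of $\gamma$ | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Bound (1) | $1$ | $1$ | $1$ |
| Optimal, $\gamma$ unknown: $\alpha_d$ | $\sqrt2-1$ | $(\sqrt{17}-3)/2$ | $\sqrt7-2$ |
| Optimal, $\gamma$ known: $\theta_d$ | $1/3$ | $1/2$ | $3/5$ |

The GridWorld of Sun, Qi, and Shen has $d=1$. We make three contributions.

1. We give a polynomial-time algorithm with regret $\tilde O(L^2\gamma^{\alpha_d}\sqrt T)$, and construct instances showing that no algorithm has a smaller exponent (Theorem 3).
2. We characterize the attainable dependences on $\gamma$, including those that are not powers, by one functional inequality (Theorem 4).
3. We show that the smaller exponent $\theta_d$ is optimal when $\gamma$ is known, and also when $\gamma$ is unknown but only a final policy is evaluated (Theorems 5 and 6).

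## 2 Related Work

The closest work is that of Sun, Qi, and Shen (2024), who introduce the model and give no lower bound. Chen et al. (2022) and Mutti and Tamar (2024) obtain logarithmic regret for finite families of MDPs that are separated by a fixed margin. We assume no margin.

Bandits in which every arm is informative about a common parameter were studied by Mersereau, Rusmevichientong, and Tsitsiklis (2009) and by Atan, Tekin, and van der Schaar (2018). Slivkins, Xu, and Zuo (2025) characterize when greedy play succeeds in a finite structured problem. These works concern growth in $T$, whereas we determine the optimal dependence on how unevenly information is spread over actions.

Lattimore (2015) characterizes the worst-case regrets that can be guaranteed simultaneously against different arms. We borrow two of his ideas: shifting an optimistic index by a regret budget, and charging one baseline for the exploration of many alternatives. Polynomial costs of adaptation are also known for smoothness (Locatelli and Carpentier 2018; Hadiji 2019) and model selection (Marinov and Zimmert 2021; Zhu and Nowak 2021). Hadiji, in particular, describes attainable rates by a functional inequality. In our problem, the regret allowed under one model sets the structural constant of another. This produces the composition $f\circ f$ and the irrational exponents, which do not appear in those results.

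Our confidence sets are those of optimistic maximum likelihood (Liu et al. 2023; Wang et al. 2024), and one counting step follows the eluder argument of Russo and Van Roy (2013). What we add to this analysis is a penalty based on each prototype's structural constant, and a packing bound matched to it.

## 3 Problem Formulation and Preliminaries

### 3.1 Problem Formulation

**Loop-Free MDP.** The finite state space $\mathcal S$ consists of layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, and each transition advances one layer. The action set $\mathcal A$ is finite, and the rewards $r(s,a)\in[0,1]$ are known. We write $z=(s,a)$ and $\mathcal Z_l=\mathcal S_l\times\mathcal A$. In episode $t$, the learner runs a policy $\pi_t$ and visits $z_{t,l}=(s_{t,l},a_{t,l})$ for $l=0,\dots,L-1$. With values taken under the true kernel $P^*$,

$$\mathrm{Reg}=\sum_{t=1}^T\big(V^*(s_0)-V^{\pi_t}(s_0)\big).$$

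**Transition Prototypes.** Layer $l$ has a known set $\mathcal K_l$ of at most $K$ prototypes. Prototype $k$ specifies a next-state distribution $P^k(z)$ for each $z\in\mathcal Z_l$. The true kernel in that layer is an unknown $k_l^*\in\mathcal K_l$. Put

$$D(k,j)=\max_{z\in\mathcal Z_l}\|P^k(z)-P^j(z)\|_1,\qquad \xi_k(z)=\|P^k(z)-P^*(z)\|_1 .$$

The *distortion* $\gamma(k)$ is the least $c\ge1$ such that

$$D(k,j)\le c\,\|P^k(z)-P^j(z)\|_1\quad\text{for all }j\in\mathcal K_l,\ z\in\mathcal Z_l,$$

and is infinite if there is no such $c$. Let $\gamma_l=\gamma(k_l^*)$ and $\gamma=\max_l\gamma_l$.

**Assumption 1.** $\gamma<\infty$.

This is Assumption 1 of Sun, Qi, and Shen, with one constant valid throughout, as in their proofs. The learner can compute every $\gamma(k)$ but does not know which one applies.

An instance has *dimension at most* $d\ge1$ if, for every $l$ and $z\in\mathcal Z_l$, the points $\{P^k(z):k\in\mathcal K_l\}$ lie in an affine space of dimension at most $d$. This holds whenever these distributions are supported on a common set of $d+1$ states.

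### 3.2 Preliminaries

**Regret profiles.** A *profile* is a nondecreasing function $f:[1,\infty)\to[1,\infty)$. It is *regular* if $f(x)/x$ is nonincreasing, and *feasible* if

$$f(f(x))\,f(x)^{d+1}\ge x^d\quad\text{for all }x\ge1.\tag{2}$$

The profile $x^{\alpha_d}$ satisfies (2) with equality. Define

$$F(x)=f(x)+\sum_{i\ge0:\,2^i\le x}f(2^i).$$

Every profile has $F(x)\le(2+\log_2x)f(x)$. For $f(x)=x^{\alpha_d}$, a geometric sum and $\alpha_d\ge\sqrt2-1$ give $F(x)\le6x^{\alpha_d}$.

**Packing.** In a normed space of dimension at most $d$, a ball of radius $R$ contains at most

$$\max\{1,(4R/\eta)^d\}\tag{3}$$

points at pairwise distance at least $\eta$. Indeed, if there are two points then $\eta\le2R$, and comparing volumes gives the bound $(1+2R/\eta)^d$.

## 4 The OPO-DP Algorithm

The algorithm is optimistic, but charges each prototype for the regret that would be permitted if it were true. A prototype with large distortion is therefore explored only when it promises a large gain. We first discard all prototypes with infinite distortion. For $\delta\in(0,1)$ and $k\in\mathcal K_l$, set

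$$\beta=\ln\frac{4LK}{\delta},\qquad B=12\beta,\qquad \lambda_t(k)=100f(\gamma(k))\sqrt{B/t},$$

$$\ell_t(k)=\sum_{\tau<t}\ln P^k(s_{\tau,l+1}\mid z_{\tau,l}).$$

**Algorithm 1: Optimistic Policy Optimization with Distortion Penalties (OPO-DP).** In each episode $t$:

1. For each layer, form $\mathcal K_{l,t}=\{k\in\mathcal K_l:\ell_t(k)\ge\max_{j\in\mathcal K_l}\ell_t(j)-\beta\}$.
2. Set $V_t(s_L)=0$. For $l=L-1,\dots,0$, compute on layer $l$
$$Q_t(z)=r(z)+\max_{k\in\mathcal K_{l,t}}\Big[\langle P^k(z),V_t\rangle-\tfrac L2\lambda_t(k)\Big]_+,\qquad V_t(s)=\max_aQ_t(s,a).$$
3. Run a policy $\pi_t$ that is greedy for $Q_t$.

Each episode takes $O(K|\mathcal S|^2|\mathcal A|)$ operations. The candidate sets have the following standard property. All proofs appear in the appendix.

**Lemma 1.** With probability at least $1-\delta/2$, for all $l$ and $t$ we have $k_l^*\in\mathcal K_{l,t}$ and

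$$\sum_{\tau<t}\xi_k(z_{\tau,l})^2\le B\quad\text{for all }k\in\mathcal K_{l,t}.\tag{4}$$

## 5 Theoretical Results

We first bound the regret of OPO-DP for every feasible profile, and then show that feasibility is also necessary.

### 5.1 Analysis of Regret

Fix an instance of dimension at most $d$ and a feasible profile $f$. The analysis has three steps. We reduce the regret to prediction errors that exceed the penalty (Lemma 2), count the prototypes that can make such errors (Lemma 3), and sum their contributions (Lemma 4).

Let $k_{t,l}$ attain the maximum in $Q_t(z_{t,l})$, and put $e_{t,l}=[\xi_{k_{t,l}}(z_{t,l})-\lambda_t(k_{t,l})]_+$.

**Lemma 2.** With probability at least $1-\delta$, the event of Lemma 1 holds and

$$\mathrm{Reg}\le\frac L2\sum_{t,l}\big(\lambda_t(k_l^*)+e_{t,l}\big)+L^2\sqrt{\beta T}.$$

The next lemma is the only place where the dimension and (2) are used.

**Lemma 3.** Let $z_1,\dots,z_n\in\mathcal Z_l$, $\rho=\sqrt{B/n}$ and $u\ge1$. Suppose that every $k$ in a set $\mathcal N\subseteq\mathcal K_l$ satisfies $f(\gamma(k))\le u$ and $\sum_{\tau\le n}\xi_k(z_\tau)^2\le B$. If $D(k,j)>8u\rho$ for all distinct $k,j\in\mathcal N$, then $|\mathcal N|\le\frac43uf(u)$.

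**Lemma 4.** On the event of Lemma 1, every layer satisfies

$$\sum_{t\le T}e_{t,l}\le3\sqrt{BT}\sum_{i\ge0:\,2^i\le\gamma_l}f(2^i).$$

Together these give the upper bound.

**Theorem 1.** For every feasible profile, with probability at least $1-\delta$, OPO-DP satisfies

$$\mathrm{Reg}\le350\,L\sqrt{T\ln(4LK/\delta)}\ \sum_{l=0}^{L-1}F(\gamma_l).$$

The number of prototypes can be removed altogether.

**Proposition 1.** If $T$ is known, there is an algorithm that, for any $K$, satisfies

$$\mathrm{Reg}=O\Big(L\sqrt{dT\ln(2LT/\delta)}\ \sum_l\gamma_l^{\alpha_d}\Big)$$

with probability at least $1-2\delta$. The implied constant is absolute.

Since we may always take $d<|\mathcal S|$, this is never worse than (1) beyond an absolute constant. It replaces $\gamma\sqrt{|\mathcal S||\mathcal A|}$ by $\gamma^{\alpha_d}\sqrt d$.

### 5.2 Lower Bound and Characterization

The hard instance has one baseline prototype and $M$ rivals. Each rival differs from the baseline by about $1/\sqrt T$ at most actions, and by about $u/\sqrt T$ at one action of its own. The baseline thus has distortion about $u$. The rivals must also differ from one another at every action, inside a $d$-dimensional ball, so their distortion is about $x=uM^{1/d}$.

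Checking all rivals costs $(M/u)\sqrt T$ under the baseline, and missing a true rival costs $u\sqrt T$. Taking $u\approx f(x)$ then forces $f(u)\gtrsim M/u$, which is (2). We now make this precise, writing $m=d+1$.

**Lemma 5.** For every $M\ge1$ there are $y_1,\dots,y_M\in\mathbb R^m$, each with coordinate sum zero and $\|y_k\|_\infty\le1/m$, whose pairwise $\ell_1$ distances are at least $1/(6M^{1/d})$.

**The instance $\mathcal I(u,M)$.** Fix $L\ge2$, $u\ge2$ and $T\ge u^2$. The actions are $0,\dots,M$. Each of the layers $1,\dots,L-1$ is a copy of $\{1,\dots,m\}$ and has a single prototype. Under every action, the state keeps its index until it moves to $s_L$. The first $\lfloor m/2\rfloor$ indices are *good* and pay reward $1$ in each of these layers. All other rewards are zero.

Let $p$ be uniform on $\mathcal S_1$. Let $w$ equal $1/(2\lfloor m/2\rfloor)$ on good states and $-1/(2\lceil m/2\rceil)$ on the others. Put $\sigma=1/(32\sqrt T)$ and $\varepsilon=u\sigma$. The prototypes at $s_0$ are

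$$P^0(a)=p+\varepsilon\mathbf 1\{a=0\}w,$$

$$P^k(a)=P^0(a)+\sigma(y_k+2w)+2\varepsilon\mathbf 1\{a=k\}w,\qquad k=1,\dots,M.$$

Fix any algorithm, possibly randomized, that knows $T$ and the prototypes. Let $\mathbb P_k$ and $\mathbb E_k$ refer to its run when $k$ is true. Let $N_a$ count the episodes in which it takes action $a$ at $s_0$.

**Lemma 6.** The instance $\mathcal I(u,M)$ is well defined and has dimension at most $d$. Moreover:

1. $u/2\le\gamma(0)\le4u$, and $u/2\le\gamma(k)\le18uM^{1/d}$ for $k\ge1$.
2. Under prototype $k\ge0$, every action other than $k$ at $s_0$ loses at least $g=uL/(128\sqrt T)$.
3. If $k\ge1$ and $\mathbb E_0N_k\le T/(2u^2)$, then $\mathrm{TV}(\mathbb P_0,\mathbb P_k)\le1/4$.

**Theorem 2.** On $\mathcal I(u,M)$, every algorithm satisfies

$$\mathbb E_0\mathrm{Reg}\ge\frac Mu\cdot\frac{L\sqrt T}{256}\qquad\text{or}\qquad\max_{k\ge1}\mathbb E_k\mathrm{Reg}\ge u\cdot\frac{L\sqrt T}{256}.$$

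Balancing the two alternatives gives our main result.

**Theorem 3 (Optimal exponent).** Let $d\ge1$ and $\alpha=\alpha_d$.

(a) On every instance of dimension at most $d$, OPO-DP with $f(x)=x^\alpha$ satisfies, with probability at least $1-\delta$,

$$\mathrm{Reg}\le2100\,L\sqrt{T\ln(4LK/\delta)}\sum_l\gamma_l^\alpha .$$

(b) For all $L\ge2$, $u\ge2$ and $T\ge u^2$, there is an instance with at most $d+1$ states per layer, and at most $u^2+2$ actions and prototypes per layer, on which every algorithm has

$$\mathbb E\,\mathrm{Reg}\ge10^{-4}L\gamma^\alpha\sqrt T$$

for some true kernel with $\gamma\ge u/2$.

In (b), $\sum_l\gamma_l^\alpha=\gamma^\alpha+L-1\le2\gamma^\alpha$ for large $u$. Thus the factor $L\sqrt T$ in (a) is also optimal.

To treat other profiles, fix $d$ and $L\ge2$. Call $f$ *attainable* if there are constants $C,c$ and an algorithm such that

$$\mathbb E\,\mathrm{Reg}\le Cf(\gamma)\sqrt T\,\ln^c(e\gamma KT|\mathcal S||\mathcal A|)$$

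for all $T$, all instances with $L$ layers and dimension at most $d$, and all true kernels satisfying Assumption 1.

**Theorem 4 (Characterization).** A regular profile $f$ is attainable if and only if there are $C'\ge1$ and $c'\ge0$ such that

$$f(f(x))\,f(x)^{d+1}\ge\frac{x^d}{C'\ln^{c'}(ex)}\quad\text{for all }x\ge1.$$

The power $x^{\alpha_d}$ is the only profile for which (2) is an equality everywhere. Under equality, the logarithms $v_n\ge0$ of the iterates $x,f(x),f(f(x)),\dots$ obey $v_{n+2}+(d+1)v_{n+1}=dv_n$. The characteristic roots are $\alpha_d\in(0,1)$ and $-d/\alpha_d<-1$. Nonnegativity excludes the second root, so $v_1=\alpha_dv_0$.

## 6 Extension to Known Distortion and Finite-Sample Guarantees

Suppose the learner is told that $\gamma\le\Gamma$. Write $\theta=\theta_d$, and note that $\theta<\alpha_d$ because $d<(d+2)\alpha_d$. Define $f_\Gamma(x)=\Gamma^\theta$ for $x\le\Gamma$ and $f_\Gamma(x)=x$ for $x>\Gamma$. Throughout this section, instances have dimension at most $d$.

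**Theorem 5 (Known distortion).** If $\gamma\le\Gamma$, then with probability at least $1-\delta$, OPO-DP with profile $f_\Gamma$ satisfies

$$\mathrm{Reg}\le350L^2\,\Gamma^\theta(2+\log_2\Gamma)\sqrt{T\ln(4LK/\delta)}.$$

Conversely, for $L\ge2$, $\Gamma\ge288$ and $T\ge\Gamma^2$, every algorithm has expected regret at least $10^{-4}L\Gamma^\theta\sqrt T$ on some instance and true kernel with $\gamma\le\Gamma$.

Tuning to one value has a cost elsewhere. If $f(\Gamma)=\Gamma^\theta$, then (2) forces $f(\Gamma^\theta)\ge\Gamma^\theta$. A feasible profile that is optimal at $\Gamma$ is therefore no better than linear at $\Gamma^\theta$.

This cost vanishes when exploration is not charged.

**Theorem 6 (Finite-sample guarantee).** There is a procedure that does not know $\gamma$ and, after $T$ episodes, returns a mixture of policies whose suboptimality is

$$O\big(L^2\gamma^\theta\ln^2(eLKT/\delta)/\sqrt T\big)$$

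with probability at least $1-\delta$. Conversely, for $L\ge2$, $\Gamma\ge720$ and $T\ge\Gamma^2$, every procedure has expected suboptimality $\Omega(L\Gamma^\theta/\sqrt T)$ on some instance and true kernel with $\gamma\le\Gamma$.

For $d=1$ and fixed $L$, an $\epsilon$-optimal policy thus takes $\tilde O(\gamma^{2/3}/\epsilon^2)$ episodes. The finite-sample bound of Sun, Qi, and Shen scales as $\gamma^2|\mathcal S||\mathcal A|/\epsilon^2$, although it has the advantage of applying to the policy currently being played.

## 7 Conclusion

For each fixed horizon and dimension, we have determined up to logarithms which regular functions of $\gamma$ can replace the size of the MDP in a $\sqrt T$ regret bound. With two successors, the best exponent is $\sqrt2-1$, and it becomes $1/3$ when $\gamma$ is known. We do not determine the logarithmic factors, or the best power of $L$ for fixed $d$ when the bound is written through $\max_l\gamma_l$ alone. OPO-DP is optimistic, so it does not carry the per-episode worst-case certificate of a robust policy.

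## Appendix A: Analysis of Algorithm 1

### A.1 Proof of Lemma 1

For distributions $p,q$, Cauchy–Schwarz gives $\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2$. Hence

$$\sum_i\sqrt{p_iq_i}\le1-\tfrac18\|p-q\|_1^2\le\exp\big(-\tfrac18\|p-q\|_1^2\big).$$

Fix $l$ and $k\in\mathcal K_l$, and let $W_t=\ell_t(k)-\ell_t(k_l^*)$. Then both

$$\exp(W_t)\qquad\text{and}\qquad\exp\Big(\tfrac12W_t+\tfrac18\sum_{\tau<t}\xi_k(z_{\tau,l})^2\Big)$$

are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, all of these processes stay below $e^\beta$ with probability at least $1-2LKe^{-\beta}=1-\delta/2$.

On this event $W_t\le\beta$ for every $k$, so $k_l^*\in\mathcal K_{l,t}$. If $k\in\mathcal K_{l,t}$, then $W_t\ge-\beta$, and the second process gives $\sum_{\tau<t}\xi_k(z_{\tau,l})^2\le12\beta$. ∎

### A.2 Proof of Lemma 2

Backward induction shows that $0\le V_t\le L-l$ on layer $l$. On the event of Lemma 1, we may choose $k_l^*$ in every maximum, and a second induction gives

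$$V_t(s_0)\ge V^*(s_0)-\frac L2\sum_l\lambda_t(k_l^*).$$

Let $\mathcal H_t$ be the history before episode $t$. Telescoping along the trajectory gives

$$V_t(s_0)-V^{\pi_t}(s_0)=\mathbb E\Big[\sum_l\big(Q_t(z_{t,l})-r(z_{t,l})-\langle P^*(z_{t,l}),V_t\rangle\big)\,\Big|\,\mathcal H_t\Big].$$

We have $\langle P^k(z)-P^*(z),V_t\rangle\le\frac L2\xi_k(z)$, and $[a]_+-b\le[a-b]_+$ for $b\ge0$. So the $l$-th summand is at most $\frac L2e_{t,l}$.

The variable $Y_t=\frac L2\sum_le_{t,l}$ lies in $[0,L^2]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,

$$\sum_t\mathbb E[Y_t\mid\mathcal H_t]\le\sum_tY_t+L^2\sqrt{T\ln(2/\delta)/2}.$$

Combining the three displays proves the lemma. ∎

### A.3 Proof of Lemma 3

Assume $\mathcal N$ is nonempty, and let $\Gamma=\max_{k\in\mathcal N}\gamma(k)$. By averaging, some $z\in\{z_1,\dots,z_n\}$ has $\sum_{k\in\mathcal N}\xi_k(z)^2\le|\mathcal N|\rho^2$. At least three quarters of the points $P^k(z)$, $k\in\mathcal N$, therefore lie within $2\rho$ of $P^*(z)$.

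By the definition of distortion, these points are at pairwise distance at least $8u\rho/\Gamma$. Together with $P^*(z)$, they lie in an affine space of dimension at most $d$. Thus (3) gives

$$\tfrac34|\mathcal N|\le\max\{1,(\Gamma/u)^d\}.$$

Since $f(\Gamma)\le u$, monotonicity and (2) give $\Gamma^d\le f(u)u^{d+1}$. Both terms of the maximum are therefore at most $uf(u)$. ∎

### A.4 Proof of Lemma 4

We drop the index $l$ from $z_{t,l}$, $k_{t,l}$ and $e_{t,l}$. Since $\lambda_1>2$, we have $e_1=0$. Split the other episodes into blocks $n<t\le\min\{2n,T\}$, where $n=1,2,4,\dots$ and $n<T$. Fix a block and put $\rho=\sqrt{B/n}$.

*Assigning scales.* If $e_t>0$, then $\xi_{k_t}(z_t)>\lambda_t(k_t)\ge64f(\gamma(k_t))\rho$. So there is a unique $u\in\{2,4,8,\dots\}$ with

$$32u\rho<\xi_{k_t}(z_t)\le64u\rho,$$

and it satisfies $f(\gamma(k_t))\le u$. Call $u$ the scale of $t$. By (4), some $\tau\le n$ has $\xi_{k_t}(z_\tau)\le\rho$. The distortion of the true prototype then gives $\xi_{k_t}(z_t)\le\gamma_l\rho$, so $u\le\gamma_l$.

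*Grouping episodes.* Fix a scale $u$ that occurs in the block, and put $h=8u\rho$. Episodes of this scale have $4h<\xi_{k_t}(z_t)\le8h$. In particular $2h<1$. Among their prototypes, choose a maximal set $\mathcal N$ with pairwise $D$-distances greater than $h$. By (4) and Lemma 3, $|\mathcal N|\le\frac43uf(u)$. Assign each such episode $t$ to a member of $\mathcal N$ within distance $h$ of $k_t$.

*Bounding a group.* Let $t$ be the last episode assigned to a given member. Every earlier episode $\tau$ assigned to it has $D(k_t,k_\tau)\le2h$, so

$$\xi_{k_t}(z_\tau)\ge\xi_{k_\tau}(z_\tau)-2h>2h.$$

Applying (4) to $k_t$ shows that the group has at most $1+B/(4h^2)\le B/(2h^2)$ episodes.

*Summing.* Each of these episodes has $e_t\le8h$. The block and scale therefore contribute at most

$$\frac43uf(u)\cdot\frac{B}{2h^2}\cdot8h=\frac23f(u)\sqrt{Bn}.$$

Sum over the scales $u\le\gamma_l$ and over the blocks, using $\sum_n\sqrt n\le(2+\sqrt2)\sqrt T$. ∎

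### A.5 Proof of Theorem 1

We have $\sum_t\lambda_t(k_l^*)\le200f(\gamma_l)\sqrt{BT}$. Lemmas 2 and 4 give

$$\mathrm{Reg}\le100L\sqrt{12\beta T}\sum_lF(\gamma_l)+L^2\sqrt{\beta T}.$$

The theorem follows from $\sum_lF(\gamma_l)\ge L$ and $100\sqrt{12}+1<350$. ∎

### A.6 Proof of Proposition 1

If $\gamma>T^2$, the claim follows from $\mathrm{Reg}\le LT$. So assume $\gamma\le T^2$, and discard the prototypes with distortion above $T^2$.

Put $\eta=\delta/(LT)$. In each layer, scan the remaining prototypes in order of increasing distortion. Keep one if its $D$-distance to every previously kept prototype exceeds $\eta$. At any fixed $z$, the kept prototypes are $\eta/T^2$-separated in a ball of radius $2$. By (3), there are at most $(8T^2/\eta)^d$ of them. Run OPO-DP on these with $f(x)=x^{\alpha_d}$.

Each $k_l^*$ is within $\eta$ of a kept prototype with no larger distortion, and deleting prototypes cannot increase distortions. Let $P'$ be the kernel formed by these representatives. Theorem 1 applies to a run under $P'$.

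Coupling the $LT$ transitions shows that the runs under $P'$ and $P^*$ differ by at most $LT\eta/2\le\delta$ in total variation. The value of each policy differs by at most $L^2\eta/2$ between the two kernels. So the regret of any sequence of policies differs by at most $TL^2\eta\le L$. ∎

## Appendix B: Additional Proofs

### B.1 Proof of Lemma 5

For $v\in[0,1/m]^d$, put $v_0=v_m=0$ and consider the vector $(v_i-v_{i-1})_{i=1}^m$. Its coordinates sum to zero and have absolute value at most $1/m$. The map from $v$ to the first $d$ coordinates has determinant $1$, so its image has volume $m^{-d}$.

Let $\eta=1/(6M^{1/d})$, and take a maximal $\eta$-separated subset of this image in $\ell_1$. The balls of radius $\eta$ around its points cover the image, and each has volume $(2\eta)^d/d!$. Since $m^d/d!=\prod_{i=1}^d(1+1/i)^i\le e^d$, there are at least $(2e\eta)^{-d}\ge M$ points. Restoring the last coordinate cannot decrease distances. ∎

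### B.2 Proof of Lemma 6

The vector $w$ has coordinate sum zero, $\|w\|_1=1$ and $\|w\|_\infty\le3/(2m)$. Also $2\sigma\le\varepsilon\le1/32$. Every entry of every prototype is thus within $(4\sigma+3\varepsilon)/m\le5\varepsilon/m$ of $1/m$, and so is at least $1/(2m)$. The prototypes are distributions on $d+1$ states.

*Part 1.* Note that $\|y_k\|_1\le1$. For $k\ge1$, the distance $\|P^k(a)-P^0(a)\|_1$ lies in $[\sigma,3\sigma]$ if $a\ne k$, and in $[(2u+1)\sigma,(2u+3)\sigma]$ if $a=k$. The ratio of its maximum to its minimum therefore lies in $[u/2,4u]$.

For distinct $j,k\ge1$, the distance $\|P^k(a)-P^j(a)\|_1$ lies in $[\sigma/(6M^{1/d}),2\sigma]$ if $a\notin\{j,k\}$. Otherwise it lies in $[(2u-2)\sigma,(2u+2)\sigma]\subseteq[2\sigma,3u\sigma]$. The ratio is at most $18uM^{1/d}$. Each distortion is the largest of the ratios involving that prototype, which proves Part 1.

*Part 2.* The shift $\sigma(y_k+2w)$ changes the values of all actions equally. Adding $\varepsilon w$ raises a value by $\varepsilon(L-1)/2\ge g$. Under prototype $0$, only action $0$ receives this increment. Under prototype $k\ge1$, action $k$ receives it twice and every other action at most once.

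*Part 3.* Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(P^0(a)\,\|\,P^k(a))\le2m^2\|P^0(a)-P^k(a)\|_\infty^2\le\begin{cases}32\sigma^2,&a\ne k,\\50\varepsilon^2,&a=k.\end{cases}$$

Later transitions carry no information. By the chain rule,

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le32\sigma^2T+50\varepsilon^2\mathbb E_0N_k\le57\sigma^2T<\tfrac18.$$

Pinsker's inequality completes the proof. ∎

### B.3 Proof of Theorem 2

If $\mathbb E_0N_k>T/(2u^2)$ for every $k\ge1$, then $\mathbb E_0\mathrm{Reg}\ge gMT/(2u^2)$, which is the first alternative.

Otherwise, Part 3 of Lemma 6 applies to some $k\ge1$ and gives $\mathbb E_kN_k\le T/8+T/4<T/2$. Then $\mathbb E_k\mathrm{Reg}\ge gT/2$, which is the second alternative. ∎

### B.4 Proof of Theorem 3

Part (a) is Theorem 1 with $F(x)\le6x^\alpha$.

For (b), use $\mathcal I(u,M)$ with $M=\lceil u^{1+\alpha}\rceil\le2u^{1+\alpha}$. Since $\alpha(d+1+\alpha)=d$, Lemma 6 gives, for $k\ge1$,

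$$\gamma(k)\le36u^{(d+1+\alpha)/d}=36u^{1/\alpha}.$$

Hence $\gamma(k)^\alpha\le36u$. Also $\gamma(0)^\alpha\le4u^\alpha\le4M/u$. In either alternative of Theorem 2, some true prototype has expected regret at least $L\gamma^\alpha\sqrt T/(36\cdot256)$. Every prototype at $s_0$ has distortion at least $u/2$. ∎

### B.5 Proof of Theorem 4

*Sufficiency.* The profile $\tilde f(x)=C'\ln^{c'}(ex)f(x)$ satisfies $\tilde f(\tilde f(x))\ge f(f(x))$, and is therefore feasible. Apply Theorem 1 to $\tilde f$ with $\delta=1/(2T)$. The failure event adds at most $L$ to the expected regret.

*Necessity.* Fix $x\ge1$ and $T=\lceil x^2\rceil$. Attainability gives a number $\Lambda\ge1$, bounded by a fixed polynomial in $\ln(ex)$, such that

$$\mathbb E\,\mathrm{Reg}\le\Lambda Lf(\gamma)\sqrt T$$

on every $\mathcal I(u,M)$ with $M\le x^d$, whenever $\gamma\le x$. Choose

$$u=512\Lambda f(x),\qquad M=\big\lfloor(x/(18u))^d\big\rfloor.$$

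Suppose $M\ge1$. Then $u\le x/18$, so $T\ge u^2$, and all distortions in $\mathcal I(u,M)$ are at most $x$. Under every rival, the expected regret is at most $\Lambda Lf(x)\sqrt T=uL\sqrt T/512$. The first alternative of Theorem 2 must therefore hold. Since $\gamma(0)\le4u$, it gives

$$M\le256\Lambda uf(4u).$$

This inequality also holds if $M=0$. In both cases,

$$(x/(18u))^d\le M+1\le257\Lambda uf(4u).$$

Regularity gives $f(4u)\le2048\Lambda f(f(x))$. Substituting for $u$ yields

$$x^d\le(10^4\Lambda)^{d+3}f(f(x))f(x)^{d+1}.\qquad∎$$

### B.6 Proof of Theorem 5

For $x\le\Gamma$, the left side of (2) for $f_\Gamma$ equals $\Gamma^{\theta(d+2)}=\Gamma^d$. For $x>\Gamma$, it equals $x^{d+2}$. So $f_\Gamma$ is feasible, and Theorem 1 gives the upper bound.

For the lower bound, take $u=(\Gamma/36)^\theta\ge2$ and $M=\lceil u^2\rceil$. All distortions in $\mathcal I(u,M)$ are at most $36u^{1+2/d}=\Gamma$. Both alternatives of Theorem 2 give regret at least $uL\sqrt T/256$, and $u\ge\Gamma^\theta/36$. ∎

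### B.7 Proof of Theorem 6

*Upper bound.* We use cross-validation, as Hadiji (2019) does for simple regret. Let $J=\lceil2\log_2T\rceil+1$. The claim is trivial if $T<J$ or $\gamma>T^2$, so assume neither holds.

For each $\Gamma\in\{1,2,4,\dots,2^{J-1}\}$, run OPO-DP afresh for $n=\lfloor T/J\rfloor$ episodes, with profile $f_\Gamma$ and confidence parameter $\delta/(2J)$. Return the uniform mixture of the policies from the run with the largest total realized reward.

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, the average reward of every run is within $L\sqrt{\ln(4J/\delta)/(2n)}$ of the value of its mixture. The returned mixture is then within twice this amount of the best one. Some run has $\gamma\le\Gamma\le2\gamma$, and the suboptimality of its mixture is its regret divided by $n$. Theorem 5 and $n\ge T/(2J)$ give the claim.

*Lower bound.* Take $u=(\Gamma/90)^\theta\ge2$ and $M=\lceil4u^2\rceil\le5u^2$. All distortions in $\mathcal I(u,M)$ are at most $90u^{1+2/d}=\Gamma$. Let $q_k$ be the probability that the returned policy takes action $k$ at $s_0$.

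Since $\sum_{k\ge1}\mathbb E_0[N_k/T+q_k]\le2$, some $k\ge1$ has $\mathbb E_0[N_k/T+q_k]\le1/(2u^2)\le1/8$. Lemma 6 gives $\mathbb E_kq_k\le3/8$. The expected suboptimality under prototype $k$ is therefore at least $g/2=uL/(256\sqrt T)$, which is $\Omega(L\Gamma^\theta/\sqrt T)$. ∎
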